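# Accelerated Qsparse-local-SGD: Sharp Limits of Compression and Local Computation without Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu, Data, Karakus and Diggavi showed that distributed SGD on $R$ workers keeps its non-convex rate $1/\sqrt{RT}$ when messages are compressed with coefficient $\gamma$ and sent only every $H$ iterations. Their theorem needs Lipschitz gradients, bounded second moments, and $H/\gamma$ of order at most $T^{1/4}$. Later work removed the moment bound and raised the exponent to $1/2$, still under smoothness. We treat weakly convex losses whose gradients are only Hölder continuous, with any exponent $\nu\in[0,1]$. We give an algorithm for arbitrary compression operators, heterogeneous data and asynchronous updates. We also prove a lower bound for zero-respecting algorithms, which matches up to a start-up cost and a factor $\log^2(2R)$ in one term. For $\nu>0$ there are two sharp thresholds. The linear speedup survives up to $H/\gamma=T^{2\nu/(1+3\nu)}$ and then disappears entirely. The rate $1/\sqrt T$ survives up to $H/\gamma=T^{(1+3\nu)/(4+4\nu)}$.

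## 1 Introduction

Distributed stochastic gradient descent minimizes
$$f(x)=\frac1R\sum_{r=1}^Rf^{(r)}(x),\qquad x\in\mathbb R^d,$$
where worker $r$ can sample gradients only of its own loss $f^{(r)}$. Suppose the losses are smooth, the samples have variance $\sigma^2$, and the workers exchange them in each of $T$ iterations. Then the squared gradient norm decays like $\sigma/\sqrt{RT}$. This dependence on $R$ is called linear speedup.

Such an exchange is expensive for large models, and it is usually relaxed in three ways:

1. *Compression*: messages are quantized or sparsified, with quality $\gamma\in(0,1]$.
2. *Local computation*: a worker contacts the master only once in $H$ iterations.
3. *Asynchrony*: different workers do so at different times.

The Qsparse-local-SGD algorithm of Basu et al. [BDKD19] combines all three. For $L$-smooth losses with second moments at most $G^2$, initial gap $\Delta$ and step size $\eta\le 1/(2L)$, their Theorem 1 gives, in synchronous operation,
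$$\mathbb E\|\nabla f(z)\|^2=O\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{R}+\frac{\eta^2L^2G^2H^2}{\gamma^2}\Big).$$
Linear speedup follows for $H=O(\gamma T^{1/4}/R^{3/4})$.

In this paper we ask how much smoothness this conclusion needs. We determine how large $H/\gamma$ can be at every level of Hölder smoothness.

### 1.1 Related Work

For smooth losses, error compensation [SCJ18] has been freed from gradient bounds by compressing differences [RSF21, FTR23, GIS24], also with local steps [HLL24] and with acceleration [GRRS25]. For $H=1$, the lower bound for reaching $\mathbb E\|\nabla f\|^2\le\epsilon^2$ is $L\Delta\sigma^2/(R\epsilon^4)+L\Delta/(\gamma\epsilon^2)$ iterations, and NEOLITHIC attains it up to logarithmic factors [HCYY22, HHC+23]. All of these results need Lipschitz gradients.

For nonsmooth convex losses, [IAF25, YLZ26] obtain the rate $1/\sqrt{\gamma T}$, in which compression affects the leading term. The lower-bound instance of [IAF25] gives every worker the same function. A worker that may query its own iterates, as here, can minimize that function without communicating. Convergence of compressed subgradient methods on nonsmooth non-convex losses is studied in [ZXL26]. Without compression, local steps save rounds in nonsmooth convex problems [LLZ20, PDYL25]. We know of no earlier result that determines the joint cost of noise, compression and local steps for non-convex losses with Hölder gradients.

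Our algorithm uses several known ideas:

- repeated compression [HCYY22], and error compensation applied to differences [GIS24, GRRS25];
- a proximal outer loop and Moreau-envelope stationarity [DG19, DD19];
- acceleration by averaging optimistic iterates [Cut19, JRGS20];
- the treatment of Hölder functions as inexactly smooth [DGN14];
- local evaluation of Moreau envelopes [TJNO20, PDYL25], here with a drift correction in the spirit of [KKM+20].

Our lower bound uses zero chains [CDHS20], their stochastic version [ACD+23], the odd/even split of [AS15], and smoothed maxima with offsets [GN15]. Its closest relative is [WBSS21], which shows for smooth convex homogeneous problems that the better of mini-batch and single-machine methods is near-optimal. The single-machine lower bound for Lipschitz weakly convex functions is due to [LP26].

### 1.2 Contributions

Our main results are an upper bound (Theorems 1 and 2) and a nearly matching lower bound (Theorem 3). Both are explicit in the accuracy, the regularity constants, $\sigma$, $R$, $H$ and $\gamma$. For $\rho$-weakly convex losses with $\nu>0$ and $H/\gamma=T^a$, they give the following optimal errors (Corollary 2).

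| Range of $a$ | Optimal squared stationarity error |
|---|---|
| $0\le a<\frac{2\nu}{1+3\nu}$ | $\sigma\sqrt{\rho\Delta/(RT)}$ |
| $\frac{2\nu}{1+3\nu}<a<\frac{1+3\nu}{4+4\nu}$ | $\sigma\sqrt{\rho\Delta/T}$ |
| $\frac{1+3\nu}{4+4\nu}<a<1$ | $T^{-2(1-a)(1+\nu)/(3+\nu)}$ |

For every $\nu>1/5$, linear speedup therefore holds for a larger exponent $a$ than in [BDKD19], although neither of their two assumptions is made. Theorem 1 also contains the near-optimal smooth rate (Corollary 1). These guarantees are for a different algorithm from theirs, run in the same communication model.

### 1.3 Paper Organization

Section 2 describes the communication operators. Section 3 gives the synchronous algorithm and its analysis, and Section 4 extends both to asynchronous schedules. Section 5 contains the lower bound and the thresholds. The appendices complete the proofs.

## 2 Communication Efficient Operators

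**Definition 1** (Compression operator [SCJ18]). A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ has compression coefficient $\gamma\in(0,1]$ if $\mathbb E\|v-\mathcal C(v)\|^2\le(1-\gamma)\|v\|^2$ for all $v$.

This covers $\mathrm{Top}_k$, $\mathrm{Rand}_k$, and their compositions with quantizers constructed in [BDKD19]. Each round of messages uses fresh randomness, which may be correlated across workers.

For $\theta\in(0,1)$, the operator $\mathrm{Send}_\theta(v)$ transmits $J=\lceil\gamma^{-1}\log(1/\theta)\rceil$ messages. Each one is $\mathcal C$ applied to $v$ minus the sum of the earlier messages. The operator returns the sum of all $J$ messages, which both worker and master know.

**Lemma 1** (Repeated compression [HCYY22]). $\mathbb E\|v-\mathrm{Send}_\theta(v)\|^2\le\theta\|v\|^2$.

*Proof.* Each message multiplies the mean squared residual by at most $1-\gamma$, and $(1-\gamma)^J\le\theta$. ∎

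## 3 Distributed Synchronous Operation

In each iteration a worker may draw one stochastic gradient. At a synchronization time it may send one compressed vector and receive the model uncompressed. In this section all workers have the same synchronization times, and any $H$ consecutive iterations contain one. We write
$$\tau=H/\gamma .$$

For a tuple $v=(v^{(1)},\dots,v^{(R)})$, let $\bar v$ be its mean and let $\|v\|^2=\frac1R\sum_r\|v^{(r)}\|^2$.

In Algorithm 1, worker $r$ keeps a memory $m^{(r)}$ and a gradient prediction $h^{(r)}$. The master recovers $\bar h$ from the messages. The parameters are set in Section 3.4.

> **Algorithm 1** (Accelerated Qsparse-local-SGD)
>
> **Start-up.** Set $c_0=0$ and $m^{(r)}=0$. Each worker averages $B$ stochastic gradients at $0$, applies $\mathrm{Send}_{\theta_0}$, and stores the result as $h^{(r)}$.
>
> **For stages** $s=0,\dots,S-1$:
>
> 1. Define $\phi^{(r)}=f^{(r)}+\rho\|\cdot-c_s\|^2$. The master sets $x=y=c_s$. In local mode, each worker sets $\lambda^{(r)}$ to the average of $B$ stochastic gradients at $c_s$.
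> 2. **For blocks** $k=1,\dots,n$:
>    - *At master:* set $w\leftarrow y-\eta\bar h$ and $x\leftarrow x+\frac{w-x}{n+k}$. Broadcast $x$.
>    - *On workers:* compute $g^{(r)}$ from $x$ as described below. Set $e^{(r)}\leftarrow m^{(r)}+g^{(r)}-h^{(r)}$ and $\hat e^{(r)}\leftarrow\mathrm{Send}_\theta(e^{(r)})$. Then set $h^{(r)}\leftarrow h^{(r)}+\hat e^{(r)}$ and $m^{(r)}\leftarrow e^{(r)}-\hat e^{(r)}$.
>    - *At master:* update $\bar h$ and set $y\leftarrow y-\eta\bar h$.
> 3. Set $c_{s+1}=x$.
>
> **Output** $z$, drawn uniformly from $c_0,\dots,c_{S-1}$.

In **batch mode**, $g^{(r)}$ is the average of $B$ stochastic gradients of $\phi^{(r)}$ at $x$.

In **local mode**, the worker takes $B$ steps on $\psi(v)=\phi^{(r)}(x+v)-\langle\lambda^{(r)},v\rangle$. Let $v_0=d_0=0$ and $\beta_t=q/(t+q-1)$, and let $\hat g_t$ be a fresh stochastic gradient of $\psi$ at $v_t$. For $t=1,\dots,B$,
$$u_t=-\frac{(1-\beta_t)d_{t-1}+\beta_t\hat g_{t-1}}{K},\quad v_t=(1-\beta_t)v_{t-1}+\beta_tu_t,\quad d_t=(1-\beta_t)d_{t-1}+\beta_t\hat g_t. \tag{1}$$
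The worker returns $g^{(r)}=\lambda^{(r)}+d_B$.

In either mode, a block takes $O(B+\tau\log(1/\theta))$ iterations, including all waiting for synchronization times.

### 3.1 Assumptions

1. **Weak convexity and Hölder gradients.** There are $\rho>0$, $L_\nu\ge0$ and $\nu\in[0,1]$ such that each $f^{(r)}+\frac\rho2\|\cdot\|^2$ is convex and
$$\|g-g'\|\le\rho\|x-x'\|+L_\nu\|x-x'\|^\nu$$
for all $g\in\partial f^{(r)}(x)$ and $g'\in\partial f^{(r)}(x')$. Here $0^0=1$.
2. **Bounded variance.** A stochastic gradient of $f^{(r)}$ at $x$ has mean $\nabla f^{(r)}(x)$, a fixed measurable choice of subgradient, and variance at most $\sigma_r^2$. Different calls use independent samples. We put $\sigma^2=\frac1R\sum_r\sigma_r^2$. Any mini-batch size is absorbed into $\sigma_r^2$.

Let $\Delta\ge f(0)-\inf f$ and $\zeta^2\ge\frac1R\sum_r\|\nabla f^{(r)}(0)\|^2$. We assume no uniform bound on the gradients or on their dissimilarity. Assumption 1 holds, for example, for a smooth non-convex loss plus a term $\|Ax-y\|_{1+\nu}^{1+\nu}$.

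We measure stationarity by the Moreau envelope
$$F(x)=\min_y\{f(y)+\rho\|y-x\|^2\}.$$
If $\hat x$ is the minimizer, then $\nabla F(x)=2\rho(x-\hat x)\in\partial f(\hat x)$ [DD19].

The smooth setting of [BDKD19] is the case $\rho=L$, $L_\nu=0$. There $\|\nabla f(x)\|\le\|\nabla f(\hat x)\|+L\|x-\hat x\|=\frac32\|\nabla F(x)\|$, so our measure controls theirs.

### 3.2 Error Compensation

Because only prediction errors are compressed, the memory is governed by the variation of the vectors $g$ and not by their size. For $\omega\in(0,1]$ define
$$\|v\|_\omega^2=\|\bar v\|^2+\omega\|v\|^2,\qquad\text{so that}\qquad\omega\|v\|^2\le\|v\|_\omega^2\le2\|v\|^2 .$$
For $\omega=1/R$, independent noise of variance $\sigma^2$ has mean square at most $2\sigma^2/R$ in this norm. This is how linear speedup survives biased compression.

**Lemma 2** (Bounded memory). Number all blocks of the run by $i=1,2,\dots$, and put $g_0=h_0$, the start-up prediction. Let $\mathcal V=\sum_i\mathbb E\|g_i-g_{i-1}\|_\omega^2$. If $\theta=\omega/72$, then
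$$\sum_i\mathbb E\|e_i\|_\omega^2\le4\mathcal V,\qquad\sum_i\mathbb E\|m_i\|_\omega^2\le\mathcal V/9 .$$

*Proof.* By Lemma 1,
$$\mathbb E\|m_i\|_\omega^2\le2\theta\,\mathbb E\|e_i\|^2\le\tfrac1{36}\mathbb E\|e_i\|_\omega^2.$$
With $m_{-1}=m_0=0$, we have $h_i=g_i+m_{i-1}-m_i$ for all $i\ge0$. Hence
$$e_i=g_i-g_{i-1}+2m_{i-1}-m_{i-2}.$$
By Minkowski's inequality, $\mathcal E=(\sum_i\mathbb E\|e_i\|^2_\omega)^{1/2}$ satisfies $\mathcal E\le\sqrt{\mathcal V}+\frac36\mathcal E$. Both claims follow. ∎

All expectations in this paper are finite, because subgradients grow at most linearly.

### 3.3 Main Results

For an accuracy $\epsilon>0$, define
$$\kappa=\max\Big\{1,\frac{L_\nu}{\rho^\nu\epsilon^{1-\nu}}\Big\},\qquad n_1=\kappa^{\frac2{1+3\nu}},\qquad n_2=\kappa^{\frac1{1+\nu}}\le n_1 .$$
Thus $\kappa$ is the condition number at distance $\epsilon/\rho$. Below, $C$ denotes constants that depend only on $\nu$.

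**Theorem 1** (Non-convex case with Hölder gradients). Let Assumptions 1 and 2 hold, and let $\epsilon^2\le\rho\Delta$. There is a choice of mode and parameters such that, for every compression operator with coefficient $\gamma$, Algorithm 1 achieves $\mathbb E\|\nabla F(z)\|^2\le\epsilon^2$ within
$$C\,\frac{\rho\Delta}{\epsilon^2}\left[\frac{\sigma^2}{R\epsilon^2}+n_1+\tau n_2+\min\Big\{\frac{\sigma^2}{\epsilon^2},\ \tau n_1\log(2R)\Big\}\right]+C\tau\log\Big(2+\frac{\zeta^2}{\rho\Delta}\Big) \tag{2}$$
iterations.

The first two terms in the bracket are needed even with unlimited communication. The third is the cost of reconciling different local losses. The fourth reflects a choice: either pool the workers' samples at each of $n_1$ steps, or take the steps locally and pay for the noise of a single worker.

**Corollary 1** (Smooth case). Suppose each $f^{(r)}$ has an $L$-Lipschitz gradient and $T\ge C\tau\log(2+\zeta^2/(L\Delta))$. Then $T$ iterations suffice for
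$$\mathbb E\|\nabla f(z)\|^2=O\Big(\sigma\sqrt{\frac{L\Delta}{RT}}+\frac{L\Delta H\log(2R)}{\gamma T}\Big).$$

*Proof.* Apply Theorem 1 with $\nu=1$, $\rho=L$, $L_\nu=0$, and $\epsilon^2$ a large multiple of the right side. If this exceeds $L\Delta$, output $0$, where $\|\nabla f(0)\|^2\le2L\Delta$. ∎

Under the assumptions of [BDKD19] we may take $\zeta=G$, and linear speedup holds for $H=O(\gamma\sqrt{T/R}/\log(2R))$.

At the other extreme, a weakly convex loss with second moments at most $G^2$ satisfies Assumption 1 with $\nu=0$ and $L_0=2G$. For $\epsilon\le G$, the main part of (2) is then $O(\rho\Delta G^2/\epsilon^4+\tau\rho\Delta G/\epsilon^3)$. The leading term is again free of $H$ and $\gamma$.

### 3.4 Proof Outline of Theorem 1

This section derives the theorem from four lemmas, which are proved in Appendix A.

**Normalization.** Replace each $f^{(r)}(x)$ by $\frac{\rho}{\epsilon^2}f^{(r)}(\epsilon x/\rho)$. Then $\rho=\epsilon=1$ and $L_\nu\le\kappa$, while $\sigma$, $\zeta$, $\Delta$ become $\sigma/\epsilon$, $\zeta/\epsilon$, $\rho\Delta/\epsilon^2\ge1$. It suffices to prove $\mathbb E\|\nabla F(z)\|^2\le C$, since dividing $\epsilon$ by a constant changes (2) by a constant factor.

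Call a convex function *$(K,M)$-regular* if its subgradients satisfy $\|g-g'\|\le K\|x-x'\|+M$.

Each $\phi^{(r)}$ is $1$-strongly convex, and its subgradients at distance $\ell$ differ by at most $3\ell+\kappa\ell^\nu$. For $\nu<1$ and $j\ge1$,
$$\kappa\ell^\nu\le j^2\ell+(\kappa j^{-2\nu})^{1/(1-\nu)},$$
as one sees by comparing $\ell^{1-\nu}$ with $\kappa/j^2$. Put $\alpha=\frac{1+3\nu}{1-\nu}$, so that $(n_1/n_2)^\alpha=n_2$. Taking $j=n_1$ and $j=tn_2$ shows that $\phi^{(r)}$ is
$$(4n_1^2,\sqrt{n_1})\text{-regular},\quad\text{and}\quad(4t^2n_2^2,\ n_2t^{(1-\alpha)/2})\text{-regular for every }t\ge1. \tag{3}$$
The first statement also holds for $\nu=1$, where $\kappa=n_1^2$.

**Parameters.** Let $q=\lceil2\alpha\rceil$, and let $C_*\ge1$ be a large constant depending on $\nu$.

| Mode | $\omega$ | $K$ | $M$ | $B$ |
|---|---|---|---|---|
| batch | $1/R$ or $1$ | $4n_1^2$ | $\sqrt{n_1}$ | $\lceil1+\omega\sigma^2/n_1\rceil$ |
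| local ($\nu<1$) | $1$ | $48q^3n_2^2$ | $0$ | $\lceil(C_*n_1+\sigma^2)/n_2\rceil$ |

In both modes,
$$S=\lceil\Delta\rceil,\quad n=\lceil70\sqrt K\rceil,\quad\eta=8/n,\quad\theta=\omega/72,\quad\theta_0=\theta/(1+\zeta^2/\Delta).$$

**Surrogates.** In each stage, $g^{(r)}$ estimates the gradient of a $(K,M)$-regular function $\Phi^{(r)}\le\phi^{(r)}$. In batch mode $\Phi^{(r)}=\phi^{(r)}$. In local mode,
$$\Phi^{(r)}(x)=\min_v\Big\{\phi^{(r)}(x+v)-\langle\lambda^{(r)},v\rangle+\frac K2\|v\|^2\Big\}.$$
This is a linear function plus the Moreau envelope of a convex function, so it is convex with a $K$-Lipschitz gradient. Moreover,
$$\begin{aligned}\phi^{(r)}(x)-\Phi^{(r)}(x)&\le\tfrac1{2K}\|\nabla\phi^{(r)}(x)-\lambda^{(r)}\|^2,\\ \|\nabla\phi^{(r)}(x)-\nabla\Phi^{(r)}(x)\|^2+\|\nabla\Phi^{(r)}(x)-\lambda^{(r)}\|^2&\le\|\nabla\phi^{(r)}(x)-\lambda^{(r)}\|^2 .\end{aligned}\tag{4}$$
For the first line, bound $\phi^{(r)}$ below by its tangent at $x$. For the second, the minimizer $v^*$ satisfies $\nabla\Phi^{(r)}(x)=\lambda^{(r)}-Kv^*\in\partial\phi^{(r)}(x+v^*)$. By monotonicity of $\partial\phi^{(r)}$, the two vectors on the left have a nonnegative inner product.

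**Lemma 3** (Regular functions). Let $\psi$ be $(K,M)$-regular, and let $\ell\le\psi$ be affine with slope $p$. Then every $g\in\partial\psi(x)$ satisfies
$$\|g-p\|^2\le4K(\psi(x)-\ell(x))+2M^2.$$

The output of the local steps is biased. The next lemma shows that its mean is nevertheless the slope of a nearly tight global minorant, which is what acceleration needs.

**Lemma 4** (Local computations). In local mode, condition on everything before the steps (1). There is a number $\delta\ge0$ with
$$K\delta\le C\big(\sigma_r^2B^{-1}+n_2^2B^{-\alpha}+\|\nabla\Phi^{(r)}(x)-\lambda^{(r)}\|^2B^{-q}\big),$$
where $C$ does not depend on $C_*$, such that $\mathbb E\|g^{(r)}-\nabla\Phi^{(r)}(x)\|^2\le4K\delta$ and
$$\Phi^{(r)}(x')\ge\Phi^{(r)}(x)+\langle\mathbb Eg^{(r)},x'-x\rangle-\delta\quad\text{for all }x'. \tag{5}$$

In batch mode (5) holds with $\delta=0$.

**One stage.** Fix a stage $s$ and index its blocks by $k$, so that $x_0=c_s$ and $x_n=c_{s+1}$. We use the following notation.

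- $\phi$ and $\Phi$ are the averages over workers. The minimizer of $\phi$ is $x^*$, and $\phi^*=\phi(x^*)$.
- $\mathsf D\Phi(x)$ is the tuple $(\nabla\Phi^{(r)}(x))_r$, and likewise for $\mathsf D\phi$ and $\mathsf Df$.
- $p_k$ is the mean of $g_k$ given the past, and $\xi_k=g_k-\mathsf D\Phi(x_k)$.
- $\delta_k$ is the average over workers of the numbers $\delta$ in (5).

Define
$$U_s=\mathbb E[\phi(c_s)-\phi^*],\qquad U_s'=\mathbb E[\phi(c_{s+1})-\phi^*],\qquad W_s=\mathbb E\|c_{s+1}-c_s\|^2,$$
$$Y_s=\sum_{k=1}^n\mathbb E\|\mathsf D\Phi(x_k)-\mathsf D\Phi(x_{k-1})\|^2,\qquad Q_s=\mathbb E\|\mathsf D\phi(c_s)-\lambda\|^2+\mathbb E\|\mathsf D\phi(c_{s+1})-\lambda\|^2 .$$
In batch mode set $Q_s=0$ instead.

**Lemma 5** (Progress in a stage). If $m_0$ is the memory at the start of the stage, then
$$\mathbb E[\Phi(c_{s+1})-\phi^*]\le\frac58U_s+\frac1{n^2}\mathbb E\Big[4\|\bar m_0\|^2+2\sum_k\|\bar e_k\|^2\Big]+Z_s,$$
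where
$$Z_s=\frac{nM^2}{2K}+\sum_k\mathbb E\Big[\delta_k-\frac{\|\mathsf D\Phi(x_{k-1})-p_k\|^2}{8K}\Big].$$

**Lemma 6** (Error terms). For $C_*$ large enough, in both modes,
$$\sum_k\mathbb E\|\xi_k\|_\omega^2\le CK+Y_s,\qquad Z_s\le C-\frac{Y_s}{32K},\qquad Q_s\le\frac K8(U_s+U'_s+1).$$
The start-up prediction satisfies $\mathbb E\|h_0-\mathsf Df(0)\|_\omega^2\le C(\Delta+K)$.

**Proof of Theorem 1.** We first bound $\mathcal V$. The difference between $g_k$ and the preceding vector $g$ is
$$[\mathsf D\Phi(x_k)-\mathsf D\Phi(x_{k-1})]+\xi_k-\xi_{\rm prev}+\text{jump}.$$
The jump is zero unless $k=1$. At the start of stage $s\ge1$, with subscripts marking the stage, it equals
$$(\mathsf D\Phi_s-\mathsf D\phi_s)(c_s)-2(c_s-c_{s-1})+(\mathsf D\phi_{s-1}-\mathsf D\Phi_{s-1})(c_s).$$
For $s=0$ only the first summand is present, and $\xi_{\rm prev}=h_0-\mathsf Df(0)$.

By (4), the mean squared norms of the jumps add up to at most $\sum_s(3Q_s+12W_s)$. The squared norm of a sum of four terms is at most four times the sum of their squared norms. With Lemma 6 and $\|\cdot\|_\omega^2\le2\|\cdot\|^2$, this gives
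$$\mathcal V\le\sum_s(16Y_s+24Q_s+96W_s)+CKS .$$

By Lemma 2, the terms of Lemma 5 involving $\bar m_0$ and $\bar e_k$, summed over stages, are at most
$$\frac{9\mathcal V}{n^2}\le\sum_s\Big(\frac{Y_s}{32K}+\frac{Q_s}{2K}+\frac{W_s}2\Big)+CS .$$
By (4), $U_s'\le\mathbb E[\Phi(c_{s+1})-\phi^*]+Q_s/(2K)$. Now sum Lemma 5 over $s$ and apply Lemma 6. The terms $Y_s$ cancel, leaving
$$\frac78\sum_sU_s'\le\frac34\sum_sU_s+\frac12\sum_sW_s+CS .$$
Since $U_s'=U_s+\mathbb E[f(c_{s+1})-f(c_s)]+W_s$, telescoping gives $\sum_sU_s\le C(\Delta+S)\le CS$. By strong convexity,
$$\|\nabla F(c_s)\|^2=4\|c_s-x^*\|^2\le8(\phi(c_s)-\phi^*).$$
Hence $\mathbb E\|\nabla F(z)\|^2\le C$.

The run takes at most $CSn(B+\tau\log(72/\omega))+C\tau\log(2+\zeta^2/\Delta)$ iterations. The first term is at most

- $C\Delta(\sigma^2/R+\tau n_1\log(2R))$ in batch mode with $\omega=1/R$;
- $C\Delta(\sigma^2+n_1+\tau n_2)$ in local mode.

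For $\nu=1$ we have $n_1=n_2$, and batch mode with $\omega=1$ gives the second bound. Choosing the smaller of the two bounds yields (2). ∎

## 4 Distributed Asynchronous Operation

In the asynchronous model of [BDKD19], the workers share an iteration clock, but each has its own synchronization times. Any $H$ consecutive iterations contain a synchronization time of each worker. Their non-convex analysis gives linear speedup there for $H=O(\sqrt\gamma\,T^{1/8}/R^{3/8})$. For Algorithm 1, this form of asynchrony costs nothing in order.

**Theorem 2** (Asynchronous updates). Theorem 1 and Corollary 1 hold for every such asynchronous schedule.

*Proof.* Reserve a window of $H$ iterations for each broadcast, and one for each of the $J$ messages of $\mathrm{Send}$. Every worker acts at its first synchronization time in the window, and the master acts when the window ends. All computed vectors are then the same as in the synchronous run. A block still takes at most $B+1+(J+1)H$ iterations. ∎

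## 5 Lower Bound

An algorithm is *zero-respecting* [CDHS20, HCYY22] if every vector that a node queries, compresses, broadcasts or outputs is supported on coordinates that the node has seen. A coordinate is seen once it is nonzero in one of that node's gradient samples or messages. The master produces the output. Qsparse-local-SGD and Algorithm 1 both respect this rule in their queries and messages.

### 5.1 Main Results

**Theorem 3** (Lower bound). There is an absolute constant $c>0$ with the following property. Let $R\ge2$ and $\epsilon^2\le c\rho\Delta$, and let $\nu,L_\nu,\sigma,H,\gamma$ be arbitrary. There exist a problem satisfying Assumptions 1 and 2 with $\zeta=O(\kappa\epsilon)$, a compression operator with coefficient $\gamma$, and a synchronous schedule of period $H$, on which every zero-respecting algorithm needs at least
$$c\,\frac{\rho\Delta}{\epsilon^2}\left[\frac{\sigma^2}{R\epsilon^2}+n_1+\tau n_2+\min\Big\{\frac{\sigma^2}{\epsilon^2},\ \frac{\tau n_1}{\log(2R)}\Big\}\right] \tag{6}$$
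iterations to achieve $\mathbb E\|\nabla F(z)\|^2\le\epsilon^2$.

Let $\mathcal R_T$ be the smallest worst-case value of $\mathbb E\|\nabla F(z)\|^2$ that a zero-respecting algorithm can reach in $T$ iterations. The worst case is over problems of any dimension, compression operators and schedules.

**Corollary 2** (Two thresholds). Fix $\nu\in(0,1]$, $R\ge2$, and positive $\rho,L_\nu,\sigma,\Delta,\zeta$. Let $H/\gamma=T^a$, and put
$$a_1=\frac{2\nu}{1+3\nu},\qquad a_2=\frac{1+3\nu}{4+4\nu}.$$
For all sufficiently large $T$:

1. If $0\le a<a_1$, then $\mathcal R_T=\Theta\big(\sigma\sqrt{\rho\Delta/(RT)}\big)$.
2. If $a_1<a<a_2$, then $\mathcal R_T=\Theta\big(\sigma\sqrt{\rho\Delta/T}\big)$.
3. If $a_2<a<1$, then $\mathcal R_T=\Theta\big(T^{-2(1-a)(1+\nu)/(3+\nu)}\big)$.

In cases 1 and 2 the implied constants depend only on $\nu$, and in particular not on $R$.

*Proof.* The start-up term is $o(T)$. If $\epsilon$ is proportional to $T^{-1/4}$, then $n_1/\epsilon^2$, $\tau n_1/\epsilon^2$ and $\tau n_2/\epsilon^2$ have orders $T^{1-a_1}$, $T^{1+a-a_1}$ and $T^{1+a-a_2}$.

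So, up to constants and $o(T)$, both (2) and (6) equal $\rho\Delta\sigma^2/(R\epsilon^4)$ in case 1, and $\rho\Delta\sigma^2/\epsilon^4$ in case 2. Take $\epsilon^2$ to be a large or a small multiple of the claimed rate.

In case 3, at the claimed rate, $\tau n_2/\epsilon^2$ has order $T$. The other terms are $O(\epsilon^{-4})=o(T)$, and the same argument applies. ∎

The middle range is nonempty for every $\nu<1$, because $a_2-a_1=\frac{(1-\nu)^2}{4(1+\nu)(1+3\nu)}$. It is invisible in the smooth theory.

### 5.2 Proof Outline of Theorem 3

The hard function rewards moving a front, across which the coordinates fall from $1$ to $0$, along a chain of coordinates. A convex penalty discourages fronts narrower than about $n$ coordinates. Until the front reaches the end of the chain, shifting it or widening it decreases the function, so no point is nearly stationary.

One penalty allows $n\approx n_1$ and lets noise hide each new coordinate. Another allows $n\approx n_2$ and splits between two groups of workers, so that each new coordinate requires a message. Appendix B gives the full proof.

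## 6 Conclusion

Compression and infrequent communication can leave the rate of distributed SGD intact without Lipschitz gradients. We found the largest growth exponent of $H/\gamma$ that preserves linear speedup, and the largest that preserves the rate $1/\sqrt T$.

Some questions remain. The last terms in the brackets of (2) and (6) differ by up to $\log^2(2R)$, and we do not show that the start-up term is necessary. The lower bound concerns zero-respecting algorithms, high dimension, and a worst-case operator whose randomness is shared among the workers. Finally, the algorithm is tuned with the problem constants, and we have not evaluated it experimentally.

## Appendix A: Omitted Details from Section 3

### A.1 Proof of Lemma 3

Integrating along a segment gives $\psi(x+y)\le\psi(x)+\langle g,y\rangle+M\|y\|+\frac K2\|y\|^2$. Let $a=\|g-p\|$, and take $y$ of length $t$ in the direction $p-g$. Since $\psi\ge\ell$,
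$$0\le\psi(x)-\ell(x)-t(a-M)+Kt^2/2 .$$
Choosing $t=(a-M)_+/K$ gives $(a-M)_+^2\le2K(\psi(x)-\ell(x))$. Finally, $a^2\le2(a-M)_+^2+2M^2$. ∎

### A.2 Proof of Lemma 4

We drop the superscript $(r)$. Let $b_0=0$, and define
$$b_t=(1-\beta_t)b_{t-1}+\beta_t\big(\psi(v_t)-\langle\hat g_t,v_t\rangle\big),$$
$$\Gamma_t=\psi(v_t)+\frac K2\|v_t\|^2-b_t+\frac{\|d_t\|^2}{2K},$$
$$\mathcal B_t=\psi(v_{t-1})-\psi(v_t)-\langle\nabla\psi(v_t),v_{t-1}-v_t\rangle\ge0 .$$
We take $\delta=\mathbb E\Gamma_B$.

**Recursion.** Write $\beta=\beta_t$. The sample $\hat g_t$ is unbiased given the past, and $v_t-(1-\beta)v_{t-1}=\beta u_t$. Therefore
$$\mathbb E[\psi(v_t)-b_t]=\mathbb E\big[(1-\beta)(\psi(v_{t-1})-b_{t-1}-\mathcal B_t)+\beta\langle\hat g_t,u_t\rangle\big].$$
By convexity, $\|v_t\|^2\le(1-\beta)\|v_{t-1}\|^2+\beta\|u_t\|^2$. Expanding squares shows that
$$\beta\langle\hat g_t,u_t\rangle+\frac{\beta K}2\|u_t\|^2+\frac{\|d_t\|^2-(1-\beta)\|d_{t-1}\|^2}{2K}=\frac{\|d_t+Ku_t\|^2-(1-\beta)\|d_{t-1}+Ku_t\|^2}{2K}.$$
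Since $d_t+Ku_t=\beta(\hat g_t-\hat g_{t-1})$, these three facts give
$$\mathbb E\Gamma_t\le(1-\beta_t)\mathbb E[\Gamma_{t-1}-\mathcal B_t]+\frac{\beta_t^2}{2K}\mathbb E\|\hat g_t-\hat g_{t-1}\|^2. \tag{7}$$

**The first step.** By (3), $\psi$ is $(K,n_2)$-regular. As $v_1=-\hat g_0/K$, we get $\|\nabla\psi(v_1)-\nabla\psi(0)\|\le\|\hat g_0\|+n_2$. As $-Kv^*=\nabla\Phi(x)-\lambda\in\partial\psi(v^*)$, we also get $\|\nabla\psi(0)\|\le2\|\nabla\Phi(x)-\lambda\|+n_2$. With $\beta_1=1$, (7) yields
$$K\,\mathbb E\Gamma_1\le C\big(\sigma_r^2+n_2^2+\|\nabla\Phi(x)-\lambda\|^2\big).$$

**Later steps.** For $t\ge2$, Lemma 3 and (3) give
$$\mathbb E\|\hat g_t-\hat g_{t-1}\|^2\le48t^2n_2^2\,\mathbb E\mathcal B_t+6n_2^2t^{1-\alpha}+6\sigma_r^2 .$$
Since $\beta_t\le q/t$, we have $\frac{\beta_t^2}{2K}\cdot48t^2n_2^2\le\frac1{2q}\le1-\beta_t$. So (7) implies
$$\mathbb E\Gamma_t\le(1-\beta_t)\mathbb E\Gamma_{t-1}+\frac{3q^2}{Kt^2}\big(\sigma_r^2+n_2^2t^{1-\alpha}\big).$$
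To unroll this, note that
$$\prod_{i=t+1}^B(1-\beta_i)=\frac{t(t+1)\cdots(t+q-1)}{B(B+1)\cdots(B+q-1)}\le q!\,(t/B)^q.$$
Because $q\ge\alpha+1\ge2$, we have $\sum_{t\le B}(t/B)^qt^{-2}\le B^{-1}$ and $\sum_{t\le B}(t/B)^qt^{-1-\alpha}\le B^{-\alpha}$. This proves the bound on $K\delta$.

**The minorant.** For fixed $v$, the quantity $b_B+\langle d_B,v\rangle$ is a deterministic convex combination of the terms $\psi(v_t)+\langle\hat g_t,v-v_t\rangle$. Its mean is therefore at most $\psi(v)$. Also $\Gamma_B\ge\Phi(x)-b_B+\|d_B\|^2/(2K)$. With $V=\mathbb E\|g-\mathbb Eg\|^2$, for every $y$,
$$\begin{aligned}\Phi(x+y)&=\langle\lambda,y\rangle+\min_v\Big\{\psi(y+v)+\frac K2\|v\|^2\Big\}\\&\ge\langle\mathbb Eg,y\rangle+\mathbb Eb_B-\frac{\|\mathbb Ed_B\|^2}{2K}\\&\ge\Phi(x)+\langle\mathbb Eg,y\rangle-\Big(\delta-\frac V{2K}\Big).\end{aligned}$$
This proves (5), and $y=0$ shows $\delta\ge0$. Lemma 3, applied to this minorant, gives $\|\nabla\Phi(x)-\mathbb Eg\|^2\le4K\delta-2V$. Adding $V$ completes the proof. ∎

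### A.3 Proof of Lemma 5

Define the virtual sequence $\tilde y_k=y_k-\eta\bar m_k$. Since $m_k-m_{k-1}=g_k-h_k$,
$$\tilde y_k=\tilde y_{k-1}-\eta\bar g_k,\qquad w_k=y_{k-1}-\eta\bar h_{k-1}=\tilde y_k+\eta\bar e_k .$$
Hence
$$\langle\bar g_k,w_k-x^*\rangle=\frac{\|\tilde y_{k-1}-x^*\|^2-\|\tilde y_k-x^*\|^2}{2\eta}-\frac\eta2\|\bar g_k\|^2+\eta\langle\bar g_k,\bar e_k\rangle .$$
The last two terms add up to at most $\frac\eta2\|\bar e_k\|^2$. Summing, and using $\tilde y_0=c_s-\eta\bar m_0$, gives
$$\sum_k\langle\bar g_k,w_k-x^*\rangle\le\frac{\|c_s-x^*\|^2}\eta+\eta\|\bar m_0\|^2+\frac\eta2\sum_k\|\bar e_k\|^2. \tag{8}$$

Let $\ell_k$ be the average over workers of the affine minorants (5) in block $k$. It has slope $\bar p_k$, and
$$\ell_k(x_k)=\Phi(x_k)-\delta_k,\qquad\ell_k(x^*)\le\phi^*.$$
Lemma 3, applied at each worker, gives
$$\ell_k(x_{k-1})\le\Phi(x_{k-1})+\frac{2M^2-\|\mathsf D\Phi(x_{k-1})-p_k\|^2}{4K}.$$
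Put $A_k=n+k$. Since $A_kx_k=A_{k-1}x_{k-1}+w_k$,
$$A_k\ell_k(x_k)=A_{k-1}\ell_k(x_{k-1})+\ell_k(x^*)+\langle\bar p_k,w_k-x^*\rangle .$$
Combine these relations, telescope, and use $n\le A_k\le2n$. We obtain
$$2n\,\mathbb E[\Phi(x_n)-\phi^*]\le n\,\mathbb E[\Phi(c_s)-\phi^*]+\sum_k\mathbb E\langle\bar p_k,w_k-x^*\rangle+2nZ_s .$$
Both $w_k$ and $x^*$ are fixed before $g_k$ is computed, so we may replace $\bar p_k$ by $\bar g_k$ and apply (8). The lemma follows from $\Phi\le\phi$, $\eta=8/n$ and $\mathbb E\|c_s-x^*\|^2\le2U_s$. ∎

### A.4 Proof of Lemma 6

In either mode, the noise in a tuple of $B$-sample averages has mean squared $\omega$-norm at most
$$(R^{-1}+\omega)\sigma^2/B\le2\omega\sigma^2/B\le2\sqrt K. \tag{9}$$
By Lemma 1, the start-up transmission error has mean squared $\omega$-norm at most $2\theta_0(\zeta^2+\sigma^2/B)\le\Delta+\sqrt K$. This proves the claim about $h_0$.

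**Batch mode.** By (9), $\sum_k\mathbb E\|\xi_k\|_\omega^2\le2n\sqrt K\le CK$. Since $p_k=\mathsf D\Phi(x_k)$ and $\delta_k=0$,
$$Z_s=\frac{n}{8n_1}-\frac{Y_s}{8K}\le C-\frac{Y_s}{32K}.$$
Finally $Q_s=0$.

**Local mode.** We have $\mathbb E\|\mathsf D\phi(c_s)-\lambda\|^2\le\sigma^2/B\le n_2$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\mathsf D\Phi(x_k)-\lambda\|^2\le2n_2+2nY_s.$$
The choice of $B$ gives $B^\alpha\ge C_*n_2$ and $B^q\ge C_*^2n_2^2$. Let $X=K\sum_k\mathbb E\delta_k$. Lemma 4 and $n\le Cn_2$ give
$$X\le Cn\Big(n_2+\frac{nY_s}{C_*^2n_2^2}\Big)\le CK+\frac{Y_s}{48}$$
once $C_*$ is large enough.

Lemma 4 also gives $\sum_k\mathbb E\|\xi_k\|^2\le4X$. Hence $\sum_k\mathbb E\|\xi_k\|_\omega^2\le8X\le CK+Y_s$. By Jensen's inequality, $\sum_k\mathbb E\|p_k-\mathsf D\Phi(x_k)\|^2\le4X$ as well. Thus $\sum_k\mathbb E\|\mathsf D\Phi(x_{k-1})-p_k\|^2\ge Y_s/2-4X$, and
$$Z_s\le\frac{3X}{2K}-\frac{Y_s}{16K}\le C-\frac{Y_s}{32K}.$$

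It remains to bound $Q_s$. By the subdifferential sum rule, there are $g_*^{(r)}\in\partial\phi^{(r)}(x^*)$ with mean zero. Apply Lemma 3 to the corresponding tangents, using (3) with $t=1$, and average over workers:
$$\|\mathsf D\phi(x)-g_*\|^2\le16n_2^2(\phi(x)-\phi^*)+2n_2^2 .$$
Using this at $c_s$ and at $c_{s+1}$,
$$Q_s\le n_2+3\big[16n_2^2(U_s+U_s')+4n_2^2+n_2\big]\le48n_2^2(U_s+U_s'+1).$$
Since $q\ge2$, we have $48n_2^2\le K/8$. ∎

## Appendix B: Omitted Details from Section 5

Auxiliary notation in this appendix is independent of Section 3.

### B.1 The Hard Functions

Fix integers $n\ge1$ and $N\ge4n$. For $u\in\mathbb R^N$, use the convention $u_j=1$ for $j\le0$. Let $\Pi$ be the projection onto
$$\mathcal K=\{u:1\ge u_1\ge\dots\ge u_N\ge0\},$$
and let $D(u)=\|u-\Pi u\|$. Define
$$w(t)=\max\{0,\min\{t,1-t\}\},\qquad W(t)=\int_t^1w,\qquad\mathcal W(u)=\sum_{j=1}^NW(u_j).$$
Then $0\le W\le\frac14$, and $\nabla\mathcal W(u)=-w(u)$, applied coordinatewise, is $1$-Lipschitz.

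We use two convex penalties.

- **Type I.** Let $\Gamma=n$ and
$$P(u)=n\max_{0\le i\le j\le N}\Big(u_i-u_j-\frac{j-i}{16n}\Big).$$
- **Type II.** Let $\Gamma=n^{3/2}$ and $P=P_{\rm odd}+P_{\rm even}$, where
$$P_{\rm odd}(u)=\Gamma\Big(\sum_{1\le j\le N,\ j\text{ odd}}(u_{j-1}-u_j)^2\Big)^{1/2},$$
and $P_{\rm even}$ is the same expression over even $j$.

The type I penalty and each type II summand are $\sqrt2\,\Gamma$-Lipschitz.

Let $\mu=1/(5000n^2)$. For a convex $\ell$-Lipschitz function $h$, put $\tilde h(u)=\min_v\{h(v)+\|u-v\|^2/(2\mu)\}$. We use these standard properties of the Moreau envelope:

- $\tilde h$ is convex, and $h-\mu\ell^2/2\le\tilde h\le h$.
- If $v$ is the minimizer, then $\nabla\tilde h(u)=(u-v)/\mu\in\partial h(v)$.
- $\nabla\tilde h$ is $1/\mu$-Lipschitz and has norm at most $\ell$.

Let $Z$ be $D^2$ plus the envelope of $16\Gamma D$. It vanishes on $\mathcal K$, and $\nabla Z(u)$ is a multiple of $u-\Pi u$. For type II, write $\tilde P=\tilde P_{\rm odd}+\tilde P_{\rm even}$. The average loss is
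$$\mathcal F=\mathcal W+Z+\tilde P .$$
In type I, every worker holds $\mathcal F$. In type II, $\lfloor R/2\rfloor$ workers hold $\mathcal W+Z+\frac R{\lfloor R/2\rfloor}\tilde P_{\rm odd}$, and the others hold $\mathcal W+Z+\frac R{\lceil R/2\rceil}\tilde P_{\rm even}$.

Each local function $\mathcal F^{(r)}$ is $1$-weakly convex. For an absolute constant $C_0\ge1$, its gradients at distance $t$ differ by at most
$$C_0\big(t+\min\{n^2t,\Gamma\}\big). \tag{10}$$
The starting point $u^0_j=(1-j/n)_+$ lies in $\mathcal K$ and has $P(u^0)\le2n$. Since $\mathcal F\ge0$, its gap is at most $N/4+2n\le N$.

Write $[k]=\{1,\dots,k\}$.

**Lemma 7** (Supports). Let $u$ be supported on $[k]$, where $1\le k<N$. Then $\Pi u$, $\nabla\mathcal W(u)$ and $\nabla Z(u)$ are supported on $[k]$. In type I, $\nabla\tilde P(u)$ is supported on $[k+1]$. In type II, $\nabla\tilde P_{\rm odd}(u)$ is supported on $[k]$ if $k$ is odd, and $\nabla\tilde P_{\rm even}(u)$ is supported on $[k]$ if $k$ is even.

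*Proof.* Setting the coordinates of $\Pi u$ beyond $k$ to zero keeps it in $\mathcal K$ and does not increase its distance to $u$. By uniqueness of the projection, they are already zero. Together with $w(0)=0$, this proves the first claim.

In type I, consider a pair $i<j$ with $j>k+1$. At $u$, its affine piece lies $1/16$ below that of the pair $(i,j-1)$. Moving to the minimizer $v$ in the envelope changes each piece by at most $2\mu n^2<1/32$. So no such pair is active at $v$, and all other pieces have gradients supported on $[k+1]$.

In type II, each summand depends on disjoint pairs of coordinates. With the stated parity, no pair contains both $k$ and $k+1$. Setting the coordinates of the minimizer beyond $k$ to zero then increases neither term of the envelope, so they are already zero. ∎

**Lemma 8** (No stationary point before the end). Suppose the last $n$ coordinates of $y$ vanish and $\|u-y\|^2\le n/8$. Then $\|\nabla\mathcal F(u)\|\ge\sqrt n/384$.

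*Proof.* Let $a=\Pi u$. The projection is nonexpansive, so Lemma 7 gives $\sum_{j>N-n}a_j^2\le n/8$. We first find $v\in\mathcal K$ with
$$\|v-a\|\le12\sqrt n,\qquad P(a)-P(v)+\langle w(a),v-a\rangle\ge n/16. \tag{11}$$
Define the shifts $a^{[k]}_j=a_{j-k}$. They lie in $\mathcal K$, dominate $a$ coordinatewise, and satisfy $\sum_j(a^{[k]}_j-a_j)\le k$.

*Case 1: $a_{j-n}-a_j\le1/4$ for all $j$.* Take $v=a^{[n]}$, so that $\|v-a\|^2\le n/4$.

We have $P(v)\le P(a)$. In type I, compare the pair $(i,j)$ for $v$ with the pair $((i-n)_+,(j-n)_+)$ for $a$. In type II, the shift drops some differences and either preserves or swaps the parity classes.

Since $W(1)=0$ and $W(t)\ge\frac14-\frac{t^2}2$,
$$\mathcal W(a)-\mathcal W(v)=\sum_{j>N-n}W(a_j)\ge\frac{3n}{16}.$$
By smoothness of $\mathcal W$, $\langle w(a),v-a\rangle\ge\frac{3n}{16}-\frac12\|v-a\|^2\ge\frac n{16}$.

*Case 2: $a_{j-n}-a_j>1/4$ for some $j$.* Let $m=128n$ and $v=\frac1m\sum_{k=1}^ma^{[k]}$. Then $\|v-a\|^2\le m$ and $\langle w(a),v-a\rangle\ge0$. The differences $v_{j-1}-v_j$ lie in $[0,1/m]$ and add up to at most $1$.

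In type I this gives $P(v)=0$, while $P(a)\ge3n/16$. In type II it gives $P(v)\le\Gamma\sqrt{2/m}=n/8$, while $P(a)\ge n/4$ by the Cauchy–Schwarz inequality. This proves (11).

Now let $t=\|u-a\|$. The map $r\mapsto r+w(r)$ is nondecreasing from $[0,1]$ to itself, so $a+w(a)\in\mathcal K$. The projection inequality then gives $\langle w(a),a-u\rangle\ge0$. Hence
$$\langle w(u),v-u\rangle\ge\langle w(a),v-a\rangle-t(t+12\sqrt n).$$
The envelope bounds give
$$\tilde P(u)-\tilde P(v)\ge P(a)-P(v)-3\Gamma t-2\mu\Gamma^2,\qquad Z(u)-Z(v)\ge t^2+16\Gamma t-128\mu\Gamma^2.$$
Add these three inequalities, and use the convexity of $\tilde P+Z$ and $\sqrt n\le\Gamma\le n^{3/2}$:
$$\langle\nabla\mathcal F(u),u-v\rangle\ge\frac n{16}-130\mu\Gamma^2+\Gamma t\ge\frac n{32}+\sqrt n\,t .$$
Since $\|u-v\|\le12\sqrt n+t$, the lemma follows. ∎

### B.2 Proof of Theorem 3

**Scaling.** Normalize $\rho=\epsilon=1$ as in Section 3.4. Let $C_1=1536C_0$. Put $\beta=(1+3\nu)/2$ for type I and $\beta=1+\nu$ for type II. Choose
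$$n=\max\{1,\lfloor(\kappa/C_1)^{1/\beta}\rfloor\},\qquad N=\lfloor\Delta n/C_1^2\rfloor,\qquad s=C_1/\sqrt n,$$
and set
$$f^{(r)}(x)=\frac{s^2}{2C_0}\mathcal F^{(r)}(u^0+x/s).$$
Up to absolute constants, $n$ equals $n_1$ in type I and $n_2$ in type II. For small $c$, the hypothesis $\Delta\ge1/c$ gives $N\ge4n$. The initial gap is at most $\Delta$, and the initial gradients have norm $O(\Gamma/\sqrt n)=O(\kappa)$.

Each $f^{(r)}$ is $1$-weakly convex. By (10), its gradients at distance $t$ differ by at most $\frac12(t+\min\{n^2t,s\Gamma\})$. For $n=1$ this is at most $t$. For $n>1$ we have $L_\nu=\kappa$, and
$$\min\{n^2t,s\Gamma\}\le(n^2t)^\nu(s\Gamma)^{1-\nu}\le C_1n^\beta t^\nu\le L_\nu t^\nu .$$
So Assumption 1 holds.

**Necessary progress.** Suppose the last $n$ coordinates of $x$ vanish, and recall that $\nabla F(x)=2(x-\hat x)=\nabla f(\hat x)$. If $\|x-\hat x\|^2>s^2n/8$, then $\|\nabla F(x)\|\ge2$. Otherwise Lemma 8 gives
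$$\|\nabla F(x)\|\ge\frac s{2C_0}\cdot\frac{\sqrt n}{384}=2.$$

Let $X\ge0$ be the least integer such that every coordinate seen by the master after $T$ iterations lies in $[n+X]$. If $\mathbb EX\le N/4$, then with probability at least $1/2$ we have $n+X\le N-n$. In that case $\mathbb E\|\nabla F(z)\|^2\ge2$. So a successful algorithm must have
$$\mathbb EX>N/4. \tag{12}$$

**Communication.** Synchronize at the multiples of $H$. At each such time toss one coin, shared by all workers. With probability $\gamma$ the compression operator is the identity, and otherwise it is zero, as in the erasure model used in [YLZ26]. This satisfies Definition 1. Call a synchronization *successful* in the first case. The expected number of successful synchronizations is at most $T/\tau$.

**Type II.** Use exact gradients. Suppose all seen coordinates lie in $[k]$, where $k\ge n$. By Lemma 7, until the next successful synchronization, no worker can get past the first index of its own parity that is at least $k$. So $X$ is at most the number of successful synchronizations. By (12),
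$$T=\Omega(\tau N)=\Omega(\Delta\tau n_2).$$

**Type I.** At a query $x$, let $k\ge n$ be minimal such that $x$ is supported on $[k]$. If $k=N$, the oracle returns $\nabla f(x)$. Otherwise it returns $\nabla f(x)$ with coordinate $k+1$ multiplied by $\chi/\pi$. Here $\chi$ is an independent Bernoulli($\pi$) variable, and
$$1/\pi=1+\sigma^2/(C_1^2n).$$
By Lemma 7, that coordinate comes only from $\tilde P$, so its magnitude is at most $C_1\sqrt n$. The oracle is therefore unbiased, with variance at most $\sigma^2$.

Beyond index $n$, a query raises a worker's largest seen index by at most one, and only if $\chi=1$. Thus $X\le T$ and $\mathbb EX\le R\pi T$. By (12),
$$T=\Omega(\Delta n_1)\qquad\text{and}\qquad T=\Omega(\Delta\sigma^2/R).$$

For the last term, attach a coin $\chi$ to every worker and iteration, and condition on the successful synchronizations. Each of them ends an interval that starts at the previous one, or at time $0$. In such an interval, of length $\ell$, no information passes between workers. The largest index seen by any node therefore grows by at most $\max_rX_r$, where $X_r\sim\mathrm{Bin}(\ell,\pi)$. By Jensen's inequality,
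$$\mathbb E\max_rX_r\le\log\sum_r\mathbb Ee^{X_r}\le\log R+2\pi\ell .$$
Progress made after the last successful synchronization never reaches the master. Hence $\mathbb EX\le2\pi T+(T/\tau)\log R$, and (12) gives
$$T=\Omega\Big(N\min\Big\{\frac1\pi,\frac\tau{\log(2R)}\Big\}\Big)=\Omega\Big(\Delta\min\Big\{\sigma^2,\frac{\tau n_1}{\log(2R)}\Big\}\Big).$$

Choose the type that yields the largest of these four bounds. Undoing the normalization gives (6). ∎

## References

[ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[AS15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

[BDKD19] D. Basu, D. Data, C. Karakus, S. Diggavi. Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations. arXiv:1906.02367.

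[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[Cut19] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[DD19] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[DG19] D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 2019.

[DGN14] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[FTR23] I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.

[GIS24] Y. Gao, R. Islamov, S. Stich. EControl: Fast distributed optimization with compression and error control. *ICLR*, 2024.

[GN15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

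[GRRS25] Y. Gao, A. Rodomanov, J. Rack, S. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427.

[HCYY22] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

[HHC+23] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

[HLL24] X. Huang, P. Li, X. Li. Stochastic controlled averaging for federated learning with communication compression. arXiv:2308.08165.

[IAF25] R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. arXiv:2505.06053.

[JRGS20] P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.

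[KKM+20] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[LLZ20] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. arXiv:1701.03961.

[LP26] J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

[PDYL25] K. Palenzuela, A. Dadras, A. Yurtsever, T. Löfstedt. Provable reduction in communication rounds for non-smooth convex federated learning. arXiv:2503.21627.

[RSF21] P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[SCJ18] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[TJNO20] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*, 2020.

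[WBSS21] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[YLZ26] S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276.

[ZXL26] S. Zhang, N. Xiao, X. Liu. Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization. arXiv:2607.01755.
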